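# A Sharp Convergence Threshold for the Hybrid Gradient Method in Strictly Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the hybrid gradient method of Oviedo, Dalmau and Herrera for minimizing a strictly convex quadratic function. The method depends on a parameter $\theta\in(0,1]$. Its convergence was proved under the assumption $\lambda_n\ge\nu$, where $\lambda_n$ is the smallest eigenvalue of the Hessian and $\nu=(1-\theta)/(2\theta)$. We prove R-linear convergence whenever $\lambda_n\ge\nu/3$. The constant $1/3$ is optimal: if $\lambda_n<\nu/3$ and the condition number $\kappa$ is large enough, some starting point leads to a cycle of length two. More generally, we give an explicit inequality that is necessary and sufficient for convergence from every pair of initial points. Under the original assumption we find the exact worst-case Q-linear factor, which lowers the iteration bound from order at least $\kappa^2\log(1/\epsilon)$ to $O(\kappa\log(1/\epsilon))$. The latter bound persists for $\lambda_n>\nu/3$, with a constant depending on $\nu/\lambda_n$.

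**KEYWORDS**

Gradient methods, hybrid procedures, convex quadratic optimization, worst-case convergence.

## 1. Introduction

This paper concerns the iterative solution of

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

where $b\in\mathbb R^n$ and $A$ is symmetric positive definite (SPD), with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and condition number $\kappa=\lambda_1/\lambda_n$.

The hybrid procedures of Brezinski and Redivo-Zaglia [1] replace two approximate solutions by their affine combination of smallest residual. Oviedo [2] applied this idea to a minimal gradient step and the penultimate iterate, obtaining the delayed weighted gradient method (DWGM). Oviedo, Dalmau and Herrera [3] then introduced the hybrid gradient method (HGM). Its step-size minimizes $(1-\theta)f+\theta\|\nabla f\|_2^2$, while its second step still minimizes the gradient norm. They proved Q-linear convergence when $\lambda_n\ge\nu:=(1-\theta)/(2\theta)$.

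Stronger results are known when both steps minimize the same function. For DWGM, which is the case $\theta=1$, Andreani and Raydan [4] proved finite termination and an optimality property of the gradient norm. Oviedo, Andreani and Raydan [5] built a family with these properties by computing both parameters from one merit function. The recent momentum method of Behling, Guigues and Oviedo [6] also uses the penultimate iterate, and minimizes $f$ in both steps. These results do not apply to HGM with $\theta<1$, whose two steps can work against each other. To our knowledge, the theorem in [3] is the best available result for that method.

In this paper we determine how far its hypothesis can be relaxed. We prove that HGM converges linearly whenever an explicit number $\gamma$, depending only on $\lambda_1$, $\lambda_n$ and $\nu$, is less than one. This holds if $\lambda_n\ge\nu/3$, and also for every $\theta$ if $\kappa\le9$. The condition $\gamma<1$ is necessary for convergence from all pairs of initial points. For the standard initialization, convergence can fail whenever $\lambda_n<\nu/3$ and $\kappa$ is large, even in two variables. We also obtain the exact worst-case Q-linear factor for $\lambda_n\ge\nu$, and an iteration bound linear in $\kappa$ for each fixed ratio $\nu/\lambda_n<3$.

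Section 2 recalls HGM and its known convergence theorem. Section 3 studies the gradient step. The main theorem is proved in Section 4, and its sharpness in Section 5. Section 6 contains the conclusions.

## 2. The hybrid gradient method

We work in exact arithmetic and write $\|\cdot\|$ for the Euclidean norm. We assume $\kappa>1$, since otherwise one step solves (1). Set

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad N=1+\frac{\nu}{\lambda_n},\qquad \sigma=\sqrt{\frac{1+\nu/\lambda_n}{1+\nu/\lambda_1}}. \tag{2}$$

Then $1\le\sigma^2\le N$ and $\kappa/\sigma^2=(\lambda_1+\nu)/(\lambda_n+\nu)>1$.

At a point with gradient $u\ne0$, the step-size of [3, eq. (12)] and the resulting gradient are

$$\alpha(u)=\frac{u^\top Au+\nu\|u\|^2}{\|Au\|^2+\nu\,u^\top Au},\qquad r(u)=u-\alpha(u)Au. \tag{3}$$

Thus $r(u)$ is orthogonal to $(A+\nu I)u$, and $r(u)=0$ if $u$ is an eigenvector. The step-size lies between the minimal gradient step and the Cauchy step:

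$$\frac1{\lambda_1}\le\alpha^{MG}(u):=\frac{u^\top Au}{\|Au\|^2}\le\alpha(u)\le\frac{\|u\|^2}{u^\top Au}\le\frac1{\lambda_n}. \tag{4}$$

**Algorithm 1** Hybrid Gradient Method (HGM)

**Require:** $A$, $b$, $\theta\in(0,1]$, $x_{-1},x_0\in\mathbb R^n$. Write $g_k=\nabla f(x_k)$.

For $k=0,1,\dots$, while $g_k\ne0$:

1. $\dot x_k=x_k-\alpha(g_k)g_k$ and $r_k=r(g_k)$,
2. $\omega_k=g_{k-1}^\top(g_{k-1}-r_k)/\|g_{k-1}-r_k\|^2$,
3. $x_{k+1}=x_{k-1}+\omega_k(\dot x_k-x_{k-1})$.

The choice $x_{-1}=x_0$ made in [3] will be called the *standard start*. If $r_k=g_{k-1}$, all weights give the same point and we put $\omega_k=0$. If the algorithm stops, all later gradients and residuals are taken to be zero.

The vector $g_{k+1}$ is the point of least norm in the affine hull of $g_{k-1}$ and $r_k$. Therefore

$$g_{k+1}^\top r_k=\|g_{k+1}\|^2,\qquad \|g_{k+1}\|\le\|r_k\|\qquad(k\ge0). \tag{5}$$

The result to be improved is the following.

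**Theorem 2.1** ([3, Theorem 4.3]). *With the standard start and $\lambda_n\ge\nu$, the sequences $\{g_k\}$ and $\{r_k\}$ tend to zero Q-linearly with the factor $q_0$ given by*

$$q_0^2=1-\frac{4\kappa}{(\kappa+1)^2}\,\frac{\nu}{\lambda_1+\nu}. \tag{6}$$

Its proof shows that every gradient step decreases the gradient norm. We shall see that this property is lost when $\lambda_n<\nu$ and $\kappa$ is large, so a different argument is needed there.

## 3. The gradient step

Let $W$ be the plane spanned by unit eigenvectors for $\lambda_n$ and $\lambda_1$, with coordinates in this order. Define

$$h_\nu(\alpha)=\frac{(1+\nu\alpha)(1-\lambda_n\alpha)(\lambda_1\alpha-1)}{(\lambda_1+\lambda_n+\nu)\alpha-1},\qquad \eta=\max_{1/\lambda_1\le\alpha\le1/\lambda_n}\sqrt{h_\nu(\alpha)}. \tag{7}$$

The first lemma adapts a standard proof of the Kantorovich inequality.

**Lemma 3.1.** *For $u\ne0$ and $\alpha=\alpha(u)$,*

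$$\|r(u)\|^2\le h_\nu(\alpha)\|u\|^2\le(1+\nu\alpha)(1-\lambda_n\alpha)\|u\|^2. \tag{8}$$

*The maximum of $\|r(u)\|/\|u\|$ equals $\eta$ and is attained in $W$. We have $\eta\ge\rho$, with equality if $\nu=0$. If $\lambda_n\ge\nu$, then $\eta\le\sqrt\rho$.*

**Proof.** Let $\|u\|=1$ and $m=u^\top Au$. Since $r(u)^\top Au=-\nu\,r(u)^\top u$,

$$\|r(u)\|^2=(1+\nu\alpha)\,r(u)^\top u=(1+\nu\alpha)(1-\alpha m).$$

The matrix $(A-\lambda_nI)(\lambda_1I-A)$ is positive semidefinite. Hence $\|Au\|^2\le(\lambda_1+\lambda_n)m-\lambda_1\lambda_n$, with equality on $W$. Substituting in (3) gives

$$m\ge\frac{\nu+\alpha\lambda_1\lambda_n}{(\lambda_1+\lambda_n+\nu)\alpha-1}.$$

This yields the first inequality in (8), with equality on $W$. The second inequality is immediate. On $W$ the step-size takes every value in $[1/\lambda_1,1/\lambda_n]$, so the maximum is $\eta$.

For every $\nu$ we have $h_\nu(2/(\lambda_1+\lambda_n))=\rho^2$. Moreover,

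$$h_0(\alpha)=1-\frac{\alpha^2\lambda_1\lambda_n}{(\lambda_1+\lambda_n)\alpha-1}\le\rho^2,$$

because $(\lambda_1+\lambda_n)\alpha-1\le(\lambda_1+\lambda_n)^2\alpha^2/4$. Using $1/\alpha\ge\lambda_n$, we also get

$$h_{\lambda_n}(\alpha)=(1-\lambda_n^2\alpha^2)\frac{\lambda_1-1/\alpha}{\lambda_1+2\lambda_n-1/\alpha}\le\rho.$$

For fixed $\alpha$, the map $\nu\mapsto h_\nu(\alpha)$ is a quotient of affine functions with positive denominator, so it is monotone. Thus $h_\nu\le\max\{h_0,h_{\lambda_n}\}\le\rho$ for $0\le\nu\le\lambda_n$. □

Convergence will be governed by a quantity that involves two gradient steps:

$$\Gamma(u,v)=\frac{\big(v^\top r(u)\big)\big(u^\top r(v)\big)}{\|u\|^2\|v\|^2}\qquad(u,v\ne0). \tag{9}$$

It is symmetric, and it is unchanged when either argument is multiplied by a nonzero scalar.

We compute it on $W$. For $u=(1,s)$ with $s\ne0$, formula (3) gives $\lambda_n\alpha(u)=(\sigma^2+\kappa s^2)/(\sigma^2+\kappa^2s^2)$. Hence

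$$r(u)=\chi(s)\Big(1,-\frac{\sigma^2}{\kappa s}\Big),\qquad \chi(s):=1-\lambda_n\alpha(u)=\frac{1-1/\kappa}{1+\sigma^2/(\kappa s)^2}. \tag{10}$$

For $v=(1,t)$ with $t\neq0$, it follows that

$$\Gamma(u,v)=F(s,t)F(t,s),\qquad F(s,t):=\frac{E(s,t)}{1+t^2},\qquad E(s,t):=v^\top r(u)=\chi(s)\Big(1-\frac{\sigma^2t}{\kappa s}\Big). \tag{11}$$

Finally, for any $\kappa>1$ and $\sigma\ge1$, define

$$\psi(z)=\frac{(\kappa-1)(\kappa+\sigma^2z)}{(\kappa+\sigma z)^2},\qquad \gamma=\gamma(\kappa,\sigma)=\max_{z>0}\psi(z)\psi(1/z). \tag{12}$$

The maximum exists because the product tends to zero as $z\to0$ or $z\to\infty$.

**Lemma 3.2.** *Let $st<0$ and $u=(1,s)$. Then $0<F(s,t)\le\psi(|t/s|)$, with equality if $|st|=\sigma/\kappa$. In particular, $\Gamma$ takes the value $\gamma$ on $W\times W$. If $\sigma\le2$, then also*

$$F(s,t)\le1-(1-\sigma^2/4)\,\lambda_n\alpha(u). \tag{13}$$

**Proof.** With $y=\sigma/(\kappa|s|)$,

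$$F(s,t)=\Big(1-\frac1\kappa\Big)\frac{1+\sigma y|t|}{(1+y^2)(1+t^2)}.$$

The first bound follows from $(1+y^2)(1+t^2)\ge(1+y|t|)^2$, which is an equality when $|st|=\sigma/\kappa$. This condition is symmetric in $s,t$ and allows every ratio $|t/s|$, so $\gamma$ is attained.

Next, $1+\sigma y|t|\le(1+t^2)(1+\sigma^2y^2/4)$. Therefore

$$F(s,t)\le\chi(s)\Big(1+\frac{\sigma^2y^2}4\Big)=\Big(1-\frac{\sigma^2}4\Big)\chi(s)+\frac{\sigma^2}4\Big(1-\frac1\kappa\Big),$$

which implies (13). □

## 4. Convergence analysis

We begin with the properties of $\gamma$.

**Lemma 4.1.** *Let $J=(\sigma-1)(\kappa^2-\sigma^3)$. Then*

$$\gamma=\begin{cases}\dfrac{(\kappa-1)^2(\kappa+\sigma^2)^2}{(\kappa+\sigma)^4}&\text{if }2J\le\sigma(\kappa+\sigma)^2,\\[3mm]\dfrac{\sigma^2(\kappa-1)^2}{4J}&\text{otherwise.}\end{cases} \tag{14}$$

*Moreover:*

*(a) If $\sigma\le2$, then $\gamma\le(1-1/\kappa)^2$.*

*(b) If $\sigma^2<\kappa\le9$, then $\gamma<1$.*

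*(c) If $\gamma(\kappa,\sigma)\le1$, $1<\kappa'\le\kappa$ and $1\le\sigma'\le\sigma$, then $\gamma(\kappa',\sigma')\le\gamma(\kappa,\sigma)$.*

**Proof.** The variable $T=(\kappa+\sigma z)(\kappa+\sigma/z)$ ranges over $[(\kappa+\sigma)^2,\infty)$, and

$$\psi(z)\psi(1/z)=(\kappa-1)^2\,\frac{\sigma T-J}{T^2}.$$

The derivative in $T$ has the sign of $2J-\sigma T$. This proves (14).

(a) If $\sigma\le2$, then $\kappa(\kappa+\sigma^2z)\le(\kappa+\sigma z)^2$, so $\psi\le1-1/\kappa$.

(b) Since

$$\partial_\sigma\log\psi(z)=\frac{2\kappa z(\sigma-1)}{(\kappa+\sigma^2z)(\kappa+\sigma z)},$$

the number $\gamma$ is strictly increasing in $\sigma$. At $\sigma=\sqrt\kappa\le3$ we have $2J=2\sigma^3(\sigma-1)^2\le\sigma^3(\sigma+1)^2$. The first case of (14) applies and gives $\gamma=4(\sigma-1)^2/(\sigma+1)^2\le1$. This proves (b).

(c) By monotonicity in $\sigma$ we may take $\sigma'=\sigma$. Put

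$$\varphi(y)=\frac{1+\sigma y}{(1+y)^2},\qquad H(y_1,y_2)=\Big(1-\frac{\sqrt{y_1y_2}}\sigma\Big)^2\varphi(y_1)\varphi(y_2).$$

The substitution $y_1=\sigma z/\kappa$, $y_2=\sigma/(\kappa z)$ shows that $\gamma=\gamma(\kappa,\sigma)$ is the maximum of $H$ on the curve $\sqrt{y_1y_2}=\sigma/\kappa$. It thus suffices to prove $H\le\gamma$ at every positive point with $\sigma/\kappa<\sqrt{y_1y_2}<\sigma$.

The function $\varphi$ decreases for $y\ge y_*:=\max\{0,1-2/\sigma\}$. Lower continuously each coordinate that exceeds $y_*$ towards $y_*$. This does not decrease $H$. If the curve is reached, we are done. Otherwise we arrive at a point $(y_1,y_2)\in(0,y_*]^2$ above the curve.

In that case, on $[0,y_*]$ we have $\sigma/(1+\sigma y)\ge2/(1+y)$, and so

$$(\log\varphi)''=-\frac{\sigma^2}{(1+\sigma y)^2}+\frac2{(1+y)^2}<0.$$

Hence $\Phi(\tau)=\log H(\tau y_1,\tau y_2)$ is concave on $[0,1]$, with $\Phi(0)=0$. The segment meets the curve at some $\tau_0\in(0,1)$, where $\Phi(\tau_0)\le\log\gamma\le0$. By concavity, $\Phi(1)\le\Phi(\tau_0)/\tau_0\le\log\gamma$. □

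The next lemma extends the planar estimates to $\mathbb R^n$. We compress $A$ to the plane of two vectors, as in the classical proof of Wielandt's inequality [7]. What makes this useful here is that compression can only increase the step-size (3).

**Lemma 4.2.** *Let $u,v\in\mathbb R^n$ be nonzero.*

*(a) If $\gamma\le1$, then $\Gamma(u,v)\le\gamma$.*

*(b) If $N\le4$, $v^\top r(u)>0$ and $u^\top Av<0$, then, with $\delta=1-N/4$,*

$$\Gamma(u,v)\le\big(1-\delta\lambda_n\alpha(u)\big)\big(1-\delta\lambda_n\alpha(v)\big). \tag{15}$$

**Proof.** Both bounds are nonnegative, so assume $\Gamma(u,v)>0$. After changing the sign of $v$ in (a) if necessary, both $v^\top r(u)$ and $u^\top r(v)$ are positive.

Suppose first that $u^\top Av\ge0$, which concerns only (a). By (4) and Lemma 3.1 with $\nu=0$,

$$0<v^\top r(u)\le v^\top\big(u-\alpha^{MG}(u)Au\big)\le\rho\|u\|\|v\|.$$

The same holds with $u$ and $v$ exchanged. Thus $\Gamma(u,v)\le\rho^2=\gamma(\kappa,1)\le\gamma$.

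Now suppose that $u^\top Av<0$. The vectors are linearly independent. Otherwise $v$ would be a negative multiple of $u$, and $u^\top r(u)\ge0$, which follows from (4), would give $v^\top r(u)\le0$.

Let $\Pi$ be the orthogonal projector onto $V=\operatorname{span}\{u,v\}$, and let $A'=\Pi A|_V$. Primes will denote quantities formed with $A'$ and the same $\nu$. The two eigenvalues $\lambda_n'\le\lambda_1'$ of $A'$ lie in $[\lambda_n,\lambda_1]$, so $\kappa'\le\kappa$ and $\sigma'\le\sigma$.

The operators $A$ and $A'$ define the same bilinear form on $V$, and $\|A'u\|\le\|Au\|$. Hence $\alpha'(u)\ge\alpha(u)$, and

$$v^\top r'(u)=v^\top u-\alpha'(u)\,u^\top Av\ge v^\top r(u)>0.$$

The same holds with $u$ and $v$ exchanged. Therefore $\Gamma(u,v)\le\Gamma'(u,v)$, and neither vector is an eigenvector of $A'$. In particular $\kappa'>1$, and in an orthonormal eigenbasis of $A'$ we can write $u=\ell(1,s)$ and $v=\tilde\ell(1,t)$ with $\ell\tilde\ell st\ne0$.

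We claim that $st<0$. If $st>0$, then $u^\top Av=\ell\tilde\ell\lambda_n'(1+\kappa'st)<0$ forces $\ell\tilde\ell<0$. Both $E'(s,t)$ and $E'(t,s)$ are then negative. By (11), both $\sigma'^2t/(\kappa's)$ and $\sigma'^2s/(\kappa't)$ exceed one. Multiplying them contradicts $\sigma'^2<\kappa'$.

Lemma 3.2 now applies to $A'$. With Lemma 4.1(c) it gives $\Gamma'(u,v)\le\gamma(\kappa',\sigma')\le\gamma$, which proves (a). For (b), apply (13) to both factors of $\Gamma'$. Then use $\sigma'^2\le N$ and $\lambda_n'\alpha'\ge\lambda_n\alpha$ at $u$ and at $v$. □

We next relate $\Gamma$ to the iteration. For $k\ge1$ with $g_k\ne0$, write

$$\Gamma_k=\Gamma(g_{k-1},g_k),\qquad R_k=\|r_k\|^2/\|g_{k-1}\|^2.$$

**Lemma 4.3.** *We have $g_{k-1}^\top r_k=\Gamma_k\|g_{k-1}\|^2$. If $\Gamma_k<1$, then $r_k\ne g_{k-1}$ and*

$$\omega_k=\frac{1-\Gamma_k}{1-2\Gamma_k+R_k}>0,\qquad \|g_{k+1}\|^2=\big(1-\omega_k(1-\Gamma_k)\big)\|g_{k-1}\|^2. \tag{16}$$

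**Proof.** By (5), $g_k^\top r(g_{k-1})=\|g_k\|^2$. Substituting this in (9) gives the first identity, which excludes $r_k=g_{k-1}$ when $\Gamma_k<1$. It also gives, for every real $\omega$,

$$\frac{\|(1-\omega)g_{k-1}+\omega r_k\|^2}{\|g_{k-1}\|^2}=(1-\omega)^2+2\omega(1-\omega)\Gamma_k+\omega^2R_k. \tag{17}$$

Minimizing over $\omega$ yields (16). □

To obtain a bound linear in $\kappa$, we show that the weights stay away from zero independently of $\kappa$.

**Lemma 4.4.** *If $2\le N<4$, then $\omega_k\ge(4-N)/(2N)$ for every $k\ge1$ with $g_k\neq0$.*

**Proof.** Put $u=g_{k-1}$, $v=g_k$ and $\delta=1-N/4$. By (5), $v^\top r(u)=\|v\|^2$. Lemmas 4.1(a) and 4.2(a) give $\Gamma_k<1$.

*Case 1: $u^\top Av\ge0$.* Let $d=u-r(v)$ and $w=\alpha(v)Av$, so that $u-v=d-w$. Adding $0=v^\top(v-r(u))$ to $u^\top d$, we obtain

$$u^\top d=\|u-v\|^2+\big(\alpha(u)+\alpha(v)\big)u^\top Av\ge\|d-w\|^2+u^\top w=\|d\|^2-d^\top w+v^\top w.$$

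By (3), $\alpha(v)\|Av\|^2\le v^\top Av+\nu\|v\|^2\le N\,v^\top Av$. Thus $v^\top w\ge\|w\|^2/N$, and

$$u^\top d\ge\|d\|^2-\|d\|\|w\|+\|w\|^2/N\ge\delta\|d\|^2.$$

Hence $\omega_k\ge\delta\ge(4-N)/(2N)$.

*Case 2: $u^\top Av<0$.* Let $a_1=\lambda_n\alpha(u)$, $a_2=\lambda_n\alpha(v)$ and $m=(a_1+a_2)/2\in(0,1]$. By (15) and the arithmetic-geometric mean inequality,

$$1-\Gamma_k\ge1-(1-\delta m)^2=\delta(2m-\delta m^2).$$

Let $G(a)=(1-a)(1+(N-1)a)$. From (8) and $\|v\|\le\|r(u)\|$,

$$R_k\le G(a_1)G(a_2)\le G(m)^2,$$

where the mean inequality is applied to each linear factor of $G$.

Write $M=N-2\in[0,2)$. Then $G(m)=1+me$ with $e=M-(M+1)m\in[-1,M]$. Since $e^2\le2M+1$ and $M\delta\le1$,

$$R_k-1\le2Mm-(2M+2-e^2)m^2\le2Mm-m^2\le M(2m-\delta m^2)\le\frac M\delta(1-\Gamma_k).$$

Finally, (16) gives

$$\frac1{\omega_k}=2+\frac{R_k-1}{1-\Gamma_k}\le2+\frac M\delta=\frac{2N}{4-N}.\qquad\square$$

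We can now prove the main result.

**Theorem 4.5.** *Let $\theta\in(0,1]$, and let Algorithm 1 start from any pair $x_{-1},x_0$. Let $\gamma$ be given by (2) and (14), and $\eta$ by (7).*

*(a) Suppose that $\gamma<1$. This holds whenever $\lambda_n\ge\nu/3$, and whenever $\kappa\le9$. Then, with $\bar\eta=\max\{1,\eta\}$,*

$$\|g_{k+1}\|^2\le\Big(1-\frac{(1-\gamma)^2}{1-2\gamma+\bar\eta^4}\Big)\|g_{k-1}\|^2\qquad(k\ge1). \tag{18}$$

*Consequently, $g_k$, $r_k$ and $x_k-A^{-1}b$ tend to zero R-linearly.*

*(b) If $\nu/3<\lambda_n\le\nu$, then*

$$\|g_{k+1}\|^2\le\Big(1-\frac{3\lambda_n-\nu}{2(\lambda_n+\nu)\,\kappa}\Big)\|g_{k-1}\|^2\qquad(k\ge1). \tag{19}$$

*(c) If $\lambda_n\ge\nu$, then $\{g_k\}$ and $\{r_k\}$ tend to zero Q-linearly with factor $\eta$, and*

$$\frac{\kappa-1}{\kappa+1}\le\eta\le\sqrt{\frac{\kappa-1}{\kappa+1}}.$$

**Proof.** (a) If $\lambda_n\ge\nu/3$, then $\sigma^2\le N\le4$. The two sufficient conditions therefore follow from Lemma 4.1(a) and (b).

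Let $g_k\neq0$. Lemma 4.2(a) gives $\Gamma_k\le\gamma$. By Lemma 3.1 and (5), $\|r_k\|\le\eta\|g_k\|\le\eta^2\|g_{k-1}\|$, so $R_k\le\bar\eta^4$. For $\omega\in[0,1]$, the right side of (17) is therefore at most

$$1-2\omega(1-\gamma)+\omega^2(1-2\gamma+\bar\eta^4).$$

Take $\omega=(1-\gamma)/(1-2\gamma+\bar\eta^4)\in(0,1/2]$. Since $\omega_k$ minimizes (17), inequality (18) follows. The last assertion follows from $\|r_k\|\le\eta\|g_k\|$ and $x_k-A^{-1}b=A^{-1}g_k$.

(b) Here $2\le N<4$, and $1-\Gamma_k\ge1-(1-1/\kappa)^2\ge1/\kappa$. Insert this bound and Lemma 4.4 in (16).

(c) Lemma 3.1 and (5) give $\|g_{k+1}\|\le\|r_k\|\le\eta\|g_k\|$ and $\|r_{k+1}\|\le\eta\|r_k\|$, together with the bounds on $\eta$. □

**Remark 1.** Under the hypothesis of Theorem 2.1 we have $\nu/(\lambda_1+\nu)\le1/(\kappa+1)$, so

$$q_0^2\ge1-\frac{4\kappa}{(\kappa+1)^3}\ge1-\frac1{\kappa+1}>\rho\ge\eta^2.$$

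The new factor is thus always strictly smaller. To reduce the gradient norm by a factor $\epsilon$, the bound from (6) is of order at least $\kappa^2\log(1/\epsilon)$ iterations. Parts (b) and (c) give $O(\kappa\log(1/\epsilon))$, with a constant proportional to $1/(3-\nu/\lambda_n)$. For $\theta=1/2$, the value used in the experiments of [3], the convergence hypothesis $\lambda_n\ge1/2$ becomes $\lambda_n\ge1/6$.

## 5. Sharpness results

Since $x\mapsto\nabla f(x)$ is a bijection, we specify initial points through their gradients. If $g_{-1},g_0\in W$, all later gradients remain in $W$.

### 5.1. Cycles of length two

**Lemma 5.1.** *Let $u,v\in W$ be nonzero, with $v^\top r(u)=\|v\|^2$ and $\Gamma(u,v)=1$. If $(g_{k-1},g_k)=(u,v)$, then $r_j\ne g_{j-1}$ and $\omega_j=0$ for all $j\ge k$. The gradients therefore alternate between $u$ and $v$.*

**Proof.** The assumptions imply $u^\top r(v)=\|u\|^2$, so they are symmetric in $u$ and $v$.

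Suppose that $r(v)=u$. Then $u^\top(A+\nu I)v=0$. Both $v$ and $r(u)$ are orthogonal to $(A+\nu I)u$ in the plane $W$, so they are parallel. The equality $v^\top r(u)=\|v\|^2$ gives $r(u)=v$, and hence $r(r(v))=v$. Each application of $r$ multiplies the first coordinate by a number in $[0,1)$. Thus that coordinate of $v$ vanishes, $v$ is an eigenvector, and $u=r(v)=0$, a contradiction.

The denominator of $\omega_k$ is therefore nonzero, and its numerator $u^\top(u-r(v))$ is zero. So $g_{k+1}=u$, and the argument repeats by symmetry. □

For example, take $A=\operatorname{diag}(1,50)$, $\theta=1/13$, $u=(\sqrt{20},1)$ and $v=(\sqrt{20},-1)$. Both step-sizes equal $1/15$, and $v^\top r(u)=u^\top r(v)=21=\|u\|^2=\|v\|^2$.

**Theorem 5.2.** *For given $A$, $b$ and $\theta$, Algorithm 1 converges to the solution from every pair $x_{-1},x_0$ if and only if $\gamma<1$.*

**Proof.** Sufficiency is Theorem 4.5(a). Suppose that $\gamma\ge1$. The function $\Gamma$ is continuous on the connected set $(W\setminus\{0\})^2$. It vanishes when an argument is an eigenvector, and it takes the value $\gamma$ by Lemma 3.2. Hence $\Gamma(u,v)=1$ for some pair.

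Multiply $v$ by the nonzero number $v^\top r(u)/\|v\|^2$. The new pair satisfies the assumptions of Lemma 5.1, and the start $(g_{-1},g_0)=(u,v)$ cycles. □

### 5.2. Failure from the standard start

The next theorem shows that cycles can be reached from $x_{-1}=x_0$. Consequently, the constant $1/3$ cannot be lowered for the method exactly as stated in [3].

**Theorem 5.3.** *Fix $\theta\in(0,1)$ and $0<\lambda_n<\nu/3$. There is a number $\kappa_0$ with the following property. For every SPD matrix with smallest eigenvalue $\lambda_n$ and condition number $\kappa\ge\kappa_0$, and every $b$, some standard start gives $\omega_k>0$ for $0\le k\le5$ and $\omega_k=0$ for $k\ge6$. The iterates then alternate between $x_5$ and $x_6$, neither of which solves (1).*

**Proof.** Here $N>4$ is fixed. Put $\varepsilon=\kappa^{-1/3}$, so that $\sigma^2=N+O(\varepsilon^3)$. Let

$$z\in Z=\Big[\big(\tfrac{N-1}2\big)^{1/4},\,(N-1)^{1/4}\Big],\qquad c=\big((N-1)z\big)^{1/3}.$$

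All estimates below are uniform in $z\in Z$ as $\varepsilon\to0$. We write $X\simeq Y$ for $X=Y(1+O(\varepsilon))$.

*The first step.* Set $t_0=-\varepsilon^2/c$ and $t_1=c\varepsilon$, and take $g_{-1}=g_0=(1,t_0)\in W$. Since $\kappa t_0t_1=-1$, the vector $(1,t_1)$ is orthogonal to $Ag_0$, and so is normal to the line through $g_0$ and $r_0$. Thus $g_1=F(t_0,t_1)(1,t_1)$. By (10) and (11), $E(t_0,t_1)=1-\varepsilon^3$.

*A recurrence for the slopes.* Suppose that $g_{k-1}=\ell_{k-1}(1,t_{k-1})$ and $g_k=\ell_k(1,t_k)$, with nonzero slopes and $\ell_k=\ell_{k-1}F(t_{k-1},t_k)\ne0$. Put $C_k=E(t_{k-1},t_k)\chi(t_k)$. By (10),

$$g_{k-1}-r_k=\frac{\ell_{k-1}}{1+t_k^2}(P_k,Q_k),$$

where

$$P_k=1+t_k^2-C_k,\qquad Q_k=(1+t_k^2)t_{k-1}+\frac{C_k\sigma^2\varepsilon^3}{t_k}.$$

If $Q_k\ne0$, projecting the origin onto the line through $g_{k-1}$ and $r_k$ gives

$$g_{k+1}=\ell_kF(t_k,t_{k+1})\,(1,t_{k+1}),\qquad t_{k+1}=-P_k/Q_k. \tag{20}$$

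We have $\chi(t)=1+O(\varepsilon^3)$ whenever $|t|$ is at least a fixed multiple of $\varepsilon$. Also

$$C_1=(1-\varepsilon^3)\chi(t_1),\qquad C_k=\chi(t_{k-1})\chi(t_k)\Big(1-\sigma^2\varepsilon^3\frac{t_k}{t_{k-1}}\Big).$$

Applying (20) five times gives the following rows in succession.

| $k$ | $C_k-1$ | $P_k\simeq$ | $Q_k\simeq$ | $t_{k+1}\simeq$ |
|---|---|---|---|---|
| 1 | $O(\varepsilon^3)$ | $c^2\varepsilon^2$ | $(N-1)\varepsilon^2/c$ | $-z$ |
| 2 | $O(\varepsilon^2)$ | $z^2$ | $(1+z^2)c\varepsilon$ | $-z^2/((1+z^2)c\varepsilon)$ |
| 3 | $O(\varepsilon^2)$ | $t_3^2$ | $-zt_3^2$ | $1/z$ |
| 4 | $O(\varepsilon^3)$ | $1/z^2$ | $-1/(c\varepsilon)$ | $c\varepsilon/z^2$ |
| 5 | $O(\varepsilon^3)$ | $c^2\varepsilon^2/z^4$ | $1/z$ | $-c^2\varepsilon^2/z^3$ |

In each row, $Q_k$ and $t_{k+1}$ are nonzero for small $\varepsilon$, and $E(t_k,t_{k+1})=1+O(\varepsilon^2)$. This justifies the next application of (20). It also shows that $g_0,\dots,g_6$ are nonzero and depend continuously on $z$.

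*The first six weights.* We have $\omega_0=\alpha^{MG}(g_0)/\alpha(g_0)>0$. Since $g_1\perp Ag_0$, we get $g_0^\top r_1=g_0^\top g_1=\|g_1\|^2<\|g_0\|^2$, so $\omega_1>0$. For $2\le k\le5$, formula (11) and the table give

$$\Gamma_k=\frac{1+O(\varepsilon^2)}{(1+t_{k-1}^2)(1+t_k^2)}<1,$$

because one of the two slopes is $t_2$ or $t_4$. Thus $\omega_k>0$ by Lemma 4.3.

*Reaching a cycle.* Put $p=-\kappa t_5t_6$. The table gives $p\simeq c^3/z^5=(N-1)/z^4$. Using $1/(\kappa t_6)=-t_5/p$ in (10) and (11), we find

$$E(t_5,t_6)=1+O(\varepsilon^3),\qquad E(t_6,t_5)=(1-\varepsilon^3)\frac{1+\sigma^2t_5^2/p}{1+\sigma^2t_5^2/p^2}.$$

The slope $t_5$ is of exact order $\varepsilon$, and $t_6=O(\varepsilon^2)$. Therefore

$$\Gamma_6=1+t_5^2\Big(\frac{N(p-1)}{p^2}-1\Big)+O(\varepsilon^3). \tag{21}$$

At the right endpoint of $Z$ we have $p\to1$, and the bracket tends to $-1$. At the left endpoint we have $p\to2$, and the bracket tends to $N/4-1>0$. For every sufficiently small $\varepsilon$, the intermediate value theorem gives $z\in Z$ with $\Gamma_6=1$. By (5), Lemma 5.1 applies to $(g_5,g_6)$. □

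**Remark 2.** Theorem 5.3 includes $n=2$. The finite termination proved in [4, 5] therefore does not extend to HGM for any $\theta<1$.

### 5.3. The convergence factors

**Proposition 5.4.** *Fix $\theta$ and $\lambda_1>\lambda_n>0$. Over all SPD matrices with these extreme eigenvalues, all standard starts and all $k\ge0$ with $g_k\neq0$, the supremum of $\|g_{k+1}\|/\|g_k\|$ equals $\eta$. If $\lambda_n<\nu$, then $\eta>1$ for all sufficiently large $\lambda_1$.*

**Proof.** The upper bound follows from Lemma 3.1 and (5). Let $v=(v_1,v_2)\in W$ attain $\eta$. Both coordinates are nonzero, so there is $\lambda\in(\lambda_n,\lambda_1)$ with

$$\frac{\lambda_nv_1^2}{\lambda-\lambda_n}=\frac{\lambda_1v_2^2}{\lambda_1-\lambda}.$$

Take

$$A=\operatorname{diag}(\lambda_n,\lambda_1,\lambda),\qquad g_0=\Big(\frac{\lambda v_1}{\lambda-\lambda_n},\frac{\lambda v_2}{\lambda-\lambda_1},T\Big).$$

The vector $g_0-Ag_0/\lambda=(v_1,v_2,0)$ is orthogonal to $Ag_0$, so it equals $g_1$. Consequently $\|r_1\|=\eta\|g_1\|$, and

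$$\|g_2\|^2=\|r_1\|^2-\frac{\big(r_1^\top(g_0-r_1)\big)^2}{\|g_0-r_1\|^2}\longrightarrow\eta^2\|g_1\|^2\qquad(T\to\infty),$$

because the numerator does not depend on $T$.

If $\lambda_n<\nu$, fix $\alpha$ with $0<\alpha<1/\lambda_n-1/\nu$. As $\lambda_1\to\infty$, we have $h_\nu(\alpha)\to(1+\nu\alpha)(1-\lambda_n\alpha)>1$. □

Thus the hypothesis of [3] is the exact threshold, uniformly in $\kappa$, for monotonicity of the gradient norm.

For arbitrary initial pairs, the linear dependence of the iteration bound on $\kappa$ is also optimal. The example below is in the spirit of the results of Crowder and Wolfe [8] and Powell [9] on conjugate gradients with a nonstandard start.

**Proposition 5.5.** *For $A=\operatorname{diag}(\lambda_n,\lambda_n,\lambda_1,\lambda_1)$ and any $\theta\in(0,1]$, some pair $x_{-1},x_0$ gives $\|g_k\|=q^k\|g_0\|>0$ for all $k\geq0$, where*

$$q^2=\frac{\rho^2}{2-\rho^2}=1-\frac{8\kappa}{\kappa^2+6\kappa+1}\ge1-\frac8\kappa.$$

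**Proof.** Identify $\mathbb R^4$ with $\mathbb C^2$. Put $\omega=1+q^2=2q^2/\rho^2$, and let $\zeta=qe^{i\phi}$ with $\cos\phi=q/\rho<1$. Then $\zeta^2=\omega\rho\zeta+1-\omega$. For $k\ge-1$ define

$$g_k=\Big(\frac{\zeta^k}{\sqrt{\lambda_n+\nu}},\ \frac{(-\zeta)^k}{\sqrt{\lambda_1+\nu}}\Big).$$

Formula (3) gives $\alpha(g_k)=2/(\lambda_1+\lambda_n)$, so $r_k=\rho\zeta g_{k-1}$. Hence $g_{k+1}=\zeta^2g_{k-1}=\omega r_k+(1-\omega)g_{k-1}$. Moreover, $g_{k+1}$ is orthogonal to $g_{k-1}-r_k$, since

$$\operatorname{Re}\big(\bar\zeta^2(1-\rho\zeta)\big)=q^2\big(2q^2/\rho^2-1-q^2\big)=0.$$

The sequence is therefore generated by Algorithm 1. □

## 6. Conclusions

HGM has two distinct thresholds that hold uniformly in the condition number. The gradient norm decreases at every step when $\lambda_n\ge\nu$, and the method converges linearly when $\lambda_n\ge\nu/3$. Both thresholds are sharp for the standard start. For each fixed ratio $\nu/\lambda_n<3$, the iteration count is $O(\kappa\log(1/\epsilon))$. For arbitrary initial pairs this order is optimal, and $\gamma<1$ characterizes convergence for each individual matrix.

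Two questions about the standard start with $\theta<1$ remain open. We have not shown that $\gamma<1$ is necessary at every fixed condition number. We also do not know whether a bound of order $\sqrt\kappa\log(1/\epsilon)$ holds when $\nu/\lambda_n$ is small, as the experiments in [3] suggest.

## References

[1] C. Brezinski and M. Redivo-Zaglia. Hybrid procedures for solving linear systems. *Numerische Mathematik*, 67:1–19, 1994.

[2] H. F. Oviedo Leon. A delayed weighted gradient method for strictly convex quadratic minimization. *Computational Optimization and Applications*, 74(3):729–746, 2019.

[3] H. Oviedo, O. Dalmau, and R. Herrera. A hybrid gradient method for strictly convex quadratic programming. Manuscript, version of December 31, 2020.

[4] R. Andreani and M. Raydan. Properties of the delayed weighted gradient method. *Computational Optimization and Applications*, 78:167–180, 2021.

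[5] H. Oviedo, R. Andreani, and M. Raydan. A family of optimal weighted conjugate-gradient-type methods for strictly convex quadratic minimization. *Numerical Algorithms*, 2022. doi:10.1007/s11075-021-01228-0.

[6] R. Behling, V. Guigues, and H. Oviedo. The method of ellipcenters with momentum and relaxation for convex quadratic minimization. arXiv:2608.29454, 2026.

[7] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 1985.

[8] H. Crowder and P. Wolfe. Linear convergence of the conjugate gradient method. *IBM Journal of Research and Development*, 16:431–433, 1972.

[9] M. J. D. Powell. Some convergence properties of the conjugate gradient method. *Mathematical Programming*, 11:42–49, 1976.
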